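\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\aref}[1]{\hyperref[#1]{A\ref*{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
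\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{A\ignorespaces}

\title{A short proof of the complexity of the Gradient-Eigenstep algorithm\\
for Fletcher's augmented Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goyens, Eftekhari and Boumal showed that gradient steps and eigensteps on
Fletcher's augmented Lagrangian find an $\varepsilon$-approximate second-order
critical point of a smooth equality-constrained problem within
$\bigO(\varepsilon^{-3})$ iterations. We give a short, self-contained proof for
the same algorithm, with constants that are at least as good. It rests on one
inequality: the slope of the penalty in the direction of increasing
infeasibility is at least the infeasibility itself. At the last iterate, this
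gives approximate feasibility. At the point where a search ray leaves the region
of interest, it shows that the ray has already gone far enough. The argument
dispenses with one assumption on the constraints and with one of the three lower
bounds on the penalty parameter. The resulting first-order bound is that of
unconstrained gradient descent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\calE$ be a Euclidean space, and let $f\colon\calE\to\R$ and
$h\colon\calE\to\R^m$ be $C^\infty$. This paper concerns the problem
\begin{equation}
\min_{x\in\calE} f(x)\quad\text{subject to}\quad h(x)=0 .
\tag{P}\label{eq:P}
\end{equation}
On the open set $\calD$ where $\D h(x)$ has rank $m$, the least-squares
multipliers
\begin{equation}
\lambda(x)=\big(\D h(x)\D h(x)^*\big)^{-1}\D h(x)[\nabla f(x)]
\label{eq:lambda}
\end{equation}
are smooth (a star denotes an adjoint). So is the augmented Lagrangian of
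\citet{fletcher},
\begin{equation}
g(x)=f(x)-\inner{h(x)}{\lambda(x)}+\beta\norm{h(x)}^2 .
\label{eq:g}
\end{equation}
The Gradient-Eigenstep algorithm of \citet{geb} minimizes $g$ by backtracking
along the negative gradient or along a direction of negative curvature. It
rejects all trial points outside a region $\calC=\{x:\norm{h(x)}\le R\}$. The
main result of that paper, its Theorem~3.5, is an explicit bound on the number
of iterations needed to reach an approximate critical point of~\eqref{eq:P}.

Two things separate this theorem from the textbook analysis of unconstrained
descent. Approximate criticality must be transferred from $g$ to~\eqref{eq:P},
and the rejection of points outside $\calC$ must not stall the algorithm. The
original proof treats the first with a perturbation bound for singular values.
For the second, it expands $h$ along each step, studies the spectrum of the
resulting linear map, and solves three quadratic inequalities for the step size.

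We obtain both from a lower bound on a single directional derivative of $g$. On
the boundary of $\calC$, this bound says that $\nabla g$ has an outward component
of at least $R$. Suppose that the ray from $x$ along $-\nabla g(x)$ first leaves
$\calC$ at $y$. Then $\nabla g(x)$ does not point outward at $y$, so it differs
from $\nabla g(y)$ by at least $R$. This forces $y$ to be far from $x$, and far
enough for the usual Armijo analysis to go through with no loss.

Sections~\ref{sec:assumptions} and~\ref{sec:optimality} fix the setting, and
Section~\ref{sec:contributions} lists what is new. Earlier work is discussed in
Appendix~\ref{sec:related}.

\subsection{Assumptions}
\label{sec:assumptions}

Write $\sigma_1(x)$ and $\sigma_m(x)$ for the largest and the $m$th singular
values of $\D h(x)$, and let $C_\lambda(x)=\opnorm{\D\lambda(x)}$. The norm
$\opnorm{\cdot}$ of a linear or multilinear map is the largest norm of its value
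on unit vectors. These are the hypotheses of \citet{geb}, with their numbering.

\begin{assumption}\label{a:licq}
For some $R,\underline{\sigma}>0$, the bound $\sigma_m(x)\ge\underline{\sigma}$
holds throughout $\calC=\{x\in\calE:\norm{h(x)}\le R\}$.
\end{assumption}
\begin{assumption}\label{a:compact}
The region $\calC$ is compact.
\end{assumption}
\begin{assumption}\label{a:taylor}
For some $C_h>0$, we have $\norm{h(x+v)-h(x)-\D h(x)[v]}\le C_h\norm{v}^2$
whenever $x\in\calC$ and $v\in\calE$.
\end{assumption}
\begin{assumption}\label{a:start}
The algorithm starts from a point $x_0\in\calC$.
\end{assumption}
\begin{assumption}\label{a:beta}
At every $x\in\calC$, the penalty parameter satisfies
\[
\beta>\max\left\{\frac{\sigma_1(x)C_\lambda(x)}{2\sigma_m(x)^2},\
\frac{C_\lambda(x)}{\sigma_m(x)},\ \frac{1}{\sigma_m(x)}\right\}.
\]
\end{assumption}

We list \aref{a:taylor} only in order to state the original bounds. Our proof
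does not use it, and so it also covers constraints such as $h(x)=\norm{x}^4-1$
with $R<1$, which grow too fast for \aref{a:taylor}. Nor does it use the first
threshold in \aref{a:beta}, which is the second one multiplied by half the
condition number of $\D h(x)$. All we need of $\beta$ is
\begin{equation}
\beta\,\sigma_m(x)\ge\max\{C_\lambda(x),1\}\qquad\text{for all }x\in\calC .
\tag{B}\label{eq:B}
\end{equation}
\emph{From now on, \aref{a:licq}, \aref{a:compact}, \aref{a:start}
and~\eqref{eq:B} are in force.} Since $\calC$ is a nonempty compact subset of
$\calD$, we may define
\begin{gather}
L_h=\max_{x\in\calC}\sigma_1(x),\qquad
L_g=\max_{x\in\calC}\opnorm{\nabla^2g(x)},\qquad
M_g=\max_{x\in\calC}\opnorm{\nabla^3g(x)},\qquad
\underline{g}=\min_{x\in\calC}g(x),\nonumber\\
C=\max_{x\in\calC}\left(\frac{2}{\underline{\sigma}}\opnorm{\D^2h(x)}
+\opnorm{\D^2\lambda(x)}\right).\label{eq:C}
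\end{gather}
Taking adjoints preserves operator norms, so $C$ is the constant
of \citet[Corollary~2.7]{geb}. A positive number divided by zero is read as
$+\infty$.

\subsection{Optimality conditions on the layers}
\label{sec:optimality}

Each $x\in\calC$ lies on the layer $\calM_x=\{y:h(y)=h(x)\}$, a submanifold whose
tangent space at $x$ is $\ker\D h(x)$. The Riemannian gradient and Hessian of $f$
on this layer satisfy
\begin{align}
\grad_{\calM_x}f(x)&=\nabla f(x)-\D h(x)^*[\lambda(x)],\label{eq:rgrad}\\
\inner{v}{\Hess_{\calM_x}f(x)[v]}
&=\inner{v}{\nabla^2f(x)[v]}-\inner{\lambda(x)}{\D^2h(x)[v,v]},
\qquad v\in\ker\D h(x);\label{eq:rhess}
\end{align}
see \citet[Section~7.7]{boumal}. The reader may take these formulas as
definitions. By~\eqref{eq:lambda}, the vector $\grad_{\calM_x}f(x)$ lies in
$\ker\D h(x)$.

\begin{definition}[\citealp{geb}]
A point $x\in\calC$ is an $(\varepsilon_0,\varepsilon_1)$-FOCP (first-order
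critical point) of~\eqref{eq:P} when $\norm{h(x)}\le\varepsilon_0$ and
$\norm{\grad_{\calM_x}f(x)}\le\varepsilon_1$. It is an
$(\varepsilon_0,\varepsilon_1,\varepsilon_2)$-SOCP (second-order critical point)
when, in addition, $\Hess_{\calM_x}f(x)\succeq-\varepsilon_2\Id$.
\end{definition}

\subsection{Contributions}
\label{sec:contributions}

We reprove the following result of \citet{geb} under weaker hypotheses.

\begin{theorem}[Informal statement]
For $0<\varepsilon_1\le R/2$, the Gradient-Eigenstep algorithm needs
$\bigO(\varepsilon_1^{-2})$ iterations to reach an
$(\varepsilon_1,2\varepsilon_1)$-FOCP of~\eqref{eq:P}, and
$\bigO(\max\{\varepsilon_1^{-2},\varepsilon_2^{-3}\})$ iterations to reach an
$(\varepsilon_1,2\varepsilon_1,\varepsilon_2+C\varepsilon_1)$-SOCP.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}, and
Corollary~\ref{cor:original} recovers the original one with all of its constants.
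The simplification has three parts.
\begin{itemize}
\item We bound the slope of $g$ along one normal vector
(Lemma~\ref{lem:slope}). This replaces the splitting of $\nabla g$ by projectors
and the use of Weyl's inequality. Unlike a bound on $\norm{\nabla g}$, it has a
sign, so it can be used a second time to keep the steps in $\calC$.
\item We examine the first point at which a search ray leaves $\calC$
(Proposition~\ref{prop:exit}). Each kind of step then takes one line. This
replaces Propositions~3.1 and~3.3 of \citet{geb}, with their spectral estimate,
case distinction and quadratic inequalities. Those propositions are the reason
for \aref{a:taylor} and for the first threshold in \aref{a:beta}.
\item We analyse gradient steps of a fixed \emph{length}, proportional to
$\varepsilon_1$ (Lemma~\ref{lem:gradient}). No lower bound on the step size that
is uniform over $\calC$ is then needed, and the test for membership in $\calC$
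costs nothing in the first-order bound.
\end{itemize}
The comparison of Hessians, the Taylor estimates for $g$ and the final summation
follow the same lines as in \citet{geb}. We prove them too, so that no result of
that paper is used.

\section{Properties of Fletcher's augmented Lagrangian}
\label{sec:properties}

Differentiating~\eqref{eq:g} at $x\in\calC$ along $v\in\calE$ and
using~\eqref{eq:rgrad}, we find
\begin{equation}
\inner{\nabla g(x)}{v}=\inner{\grad_{\calM_x}f(x)}{v}
+\inner{h(x)}{2\beta\,\D h(x)[v]-\D\lambda(x)[v]} .
\label{eq:dg}
\end{equation}
If $h(x)\ne0$, then $\norm{\D h(x)^*[h(x)]}\ge\sigma_m(x)\norm{h(x)}>0$, and the
infeasibility $\norm{h}$ grows fastest along the unit vector
\[
n(x)=\frac{\D h(x)^*[h(x)]}{\norm{\D h(x)^*[h(x)]}} .
\]

\begin{lemma}[Outward slope]\label{lem:slope}
For all $x\in\calC$ with $h(x)\ne0$,
\[
\inner{\nabla g(x)}{n(x)}\ \ge\ \beta\sigma_m(x)\norm{h(x)}\ \ge\ \norm{h(x)} .
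\]
\end{lemma}
\begin{proof}
Take $v=n(x)$ in~\eqref{eq:dg}. The first term on the right vanishes, because
$n(x)$ is orthogonal to $\ker\D h(x)$. Hence
\[
\inner{\nabla g(x)}{n(x)}
=2\beta\norm{\D h(x)^*[h(x)]}-\inner{h(x)}{\D\lambda(x)[n(x)]}
\ge\big(2\beta\sigma_m(x)-C_\lambda(x)\big)\norm{h(x)} .
\]
Both inequalities now follow from~\eqref{eq:B}.
\end{proof}

\subsection{Approximate first-order criticality}

\begin{proposition}\label{prop:first}
For all $x\in\calC$,
\begin{equation}
\norm{h(x)}\le\beta\sigma_m(x)\norm{h(x)}\le\norm{\nabla g(x)}
\qquad\text{and}\qquad
\norm{\grad_{\calM_x}f(x)}\le2\norm{\nabla g(x)} .
\label{eq:first}
\end{equation}
\end{proposition}
\begin{proof}
The first claim is trivial if $h(x)=0$. Otherwise it follows from
Lemma~\ref{lem:slope} and Cauchy--Schwarz. With~\eqref{eq:B}, it gives
$C_\lambda(x)\norm{h(x)}\le\norm{\nabla g(x)}$. Now take
$v=\grad_{\calM_x}f(x)$ in~\eqref{eq:dg}. Since $\D h(x)[v]=0$,
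\[
\norm{v}^2=\inner{\nabla g(x)}{v}+\inner{h(x)}{\D\lambda(x)[v]}
\le2\norm{\nabla g(x)}\norm{v}.\qedhere
\]
\end{proof}

\subsection{Approximate second-order criticality}

\begin{proposition}\label{prop:second}
If $x\in\calC$ and $\nabla^2g(x)\succeq-\varepsilon_2\Id$, then
$\Hess_{\calM_x}f(x)\succeq-\big(\varepsilon_2+C\norm{\nabla g(x)}\big)\Id$.
\end{proposition}
\begin{proof}
Let $v\in\ker\D h(x)$ be a unit vector, and differentiate $t\mapsto g(x+tv)$
twice at $t=0$ by the product rule. The terms
$-2\inner{\D h(x)[v]}{\D\lambda(x)[v]}$ and $2\beta\norm{\D h(x)[v]}^2$ vanish.
By~\eqref{eq:rhess}, what remains is
\begin{equation}
\inner{v}{\nabla^2g(x)[v]}=\inner{v}{\Hess_{\calM_x}f(x)[v]}
+\inner{h(x)}{2\beta\,\D^2h(x)[v,v]-\D^2\lambda(x)[v,v]} .
\label{eq:d2g}
\end{equation}
By~\eqref{eq:first}, we have
$\beta\norm{h(x)}\le\norm{\nabla g(x)}/\underline{\sigma}$ and
$\norm{h(x)}\le\norm{\nabla g(x)}$. The last term of~\eqref{eq:d2g} is therefore
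at most $C\norm{\nabla g(x)}$.
\end{proof}

\subsection{Leaving the region \texorpdfstring{$\calC$}{C}}

The next result says how far a ray must travel before it leaves $\calC$. Up to
that point the ray lies in $\calC$, so the bounds $L_g$ and $L_h$ apply along it
even though $\calC$ need not be convex.

\begin{proposition}[First exit]\label{prop:exit}
Let $x\in\calC$, let $d$ be a unit vector, and let $s\ge0$ be the largest number
such that the segment $[x,x+sd]$ lies in $\calC$.
\begin{enumerate}
\item[(a)] If $\nabla g(x)\neq0$ and $d=-\nabla g(x)/\norm{\nabla g(x)}$, then
$s\ge R/L_g$.
\item[(b)] If $\norm{h(x)}\le R/2$, then $s\ge R/(2L_h)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The number $s$ exists because $\calC$ is compact. Put $y=x+sd$. The smooth
function $t\mapsto\norm{h(x+td)}^2$ is at most $R^2$ at $t=s$, and it exceeds
$R^2$ at points $t>s$ arbitrarily close to $s$. So its value at $s$ is $R^2$, and
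its derivative there, $2\inner{\D h(y)^*[h(y)]}{d}$, is nonnegative. That is,
\[
\norm{h(y)}=R\qquad\text{and}\qquad\inner{n(y)}{d}\ge0 .
\]
In case (a), this means $\inner{\nabla g(x)}{n(y)}\le0$, and
Lemma~\ref{lem:slope} applied at $y$ gives
\[
R\le\inner{\nabla g(y)}{n(y)}\le\inner{\nabla g(y)-\nabla g(x)}{n(y)}\le L_g\,s .
\]
In case (b), we have $R/2\le\norm{h(y)-h(x)}\le L_h\,s$.
\end{proof}

\section{Gradient-Eigenstep algorithm}
\label{sec:algorithm}

\subsection{Algorithm}

Algorithm~\ref{algo} is the method of \citet[Algorithms~1--3]{geb}, with the two
line searches written inline. A direction $d$ as in line~\ref{line:d} always
exists: take a unit eigenvector for the smallest eigenvalue, with a suitable
sign. The analysis holds for every admissible choice of $d$.

\begin{algorithm}[ht]
\caption{Gradient-Eigenstep}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\calC$; tolerances $\varepsilon_1\in(0,R/2]$,
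$\varepsilon_2\in[0,\infty]$; parameters $\alpha_{01},\alpha_{02}>0$,
$\tau_1,\tau_2,c_1\in(0,1)$, $c_2\in(0,1/2)$.
\For{$k=0,1,2,\dots$, writing $x=x_k$,}
\If{$\norm{\nabla g(x)}>\varepsilon_1$}\Comment{gradient step}
\State Set $x_{k+1}=x-\alpha\nabla g(x)$ for the first $\alpha$ among
$\alpha_{01},\tau_1\alpha_{01},\tau_1^2\alpha_{01},\dots$ with
\Statex \hspace{6em}$x_{k+1}\in\calC$ \ and \
$g(x)-g(x_{k+1})\ge c_1\alpha\norm{\nabla g(x)}^2$.
\ElsIf{$\nabla^2g(x)$ has an eigenvalue less than $-\varepsilon_2$}
\Comment{eigenstep}
\State\label{line:d}Pick a unit vector $d$ with
$\inner{d}{\nabla^2g(x)[d]}<-\varepsilon_2$ and $\inner{d}{\nabla g(x)}\le0$.
\State Set $x_{k+1}=x+\alpha d$ for the first $\alpha$ among
$\alpha_{02},\tau_2\alpha_{02},\tau_2^2\alpha_{02},\dots$ with
\Statex \hspace{6em}$x_{k+1}\in\calC$ \ and \
$g(x)-g(x_{k+1})\ge-c_2\alpha^2\inner{d}{\nabla^2g(x)[d]}$.
\Else
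\State \Return $x$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Both line searches ($i=1,2$) have the usual property of backtracking:
\begin{equation}
\text{if $0<a\le\alpha_{0i}$ and all $\alpha\in(0,a]$ pass both tests, then the
search stops with $\alpha\ge\tau_ia$.}
\label{eq:backtrack}
\end{equation}
Indeed, the first trial value in $(0,a]$ is at least $\tau_ia$, and the search
stops there or earlier. The decrease guaranteed by each kind of step is expressed
through
\begin{align}
\underline{\alpha_1}&=\min\left(\alpha_{01},\frac{2(1-c_1)}{L_g}\right),
&\delta_1&=c_1\tau_1\,\underline{\alpha_1}\,\varepsilon_1^2,\label{eq:delta1}\\
\underline{\alpha_2}&=\min\left(\alpha_{02},\frac{3(1-2c_2)\varepsilon_2}{M_g},
\frac{R}{2L_h}\right),
&\delta_2&=c_2\tau_2^2\,\underline{\alpha_2}^{\,2}\,\varepsilon_2 .
\label{eq:delta2}
\end{align}

\subsection{First-order steps}

When the gradient is large, the step size $\underline{\alpha_1}$ may lead out of
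$\calC$. But a step of length $\underline{\alpha_1}\varepsilon_1$ already gives
the decrease we need, and such a step never does.

\begin{lemma}[Decrease of a gradient step]\label{lem:gradient}
A gradient step from $x\in\calC$ is well defined and decreases $g$ by at least
$\delta_1$.
\end{lemma}
\begin{proof}
Let $G=\norm{\nabla g(x)}>\varepsilon_1$ and
$a=\underline{\alpha_1}\varepsilon_1/G\le\underline{\alpha_1}$. For
$\alpha\in(0,a]$, the step has length
\[
\alpha G\le\underline{\alpha_1}\varepsilon_1\le2\varepsilon_1/L_g\le R/L_g .
\]
By Proposition~\ref{prop:exit}(a), the segment $[x,x-\alpha\nabla g(x)]$ lies in
$\calC$. Taylor's theorem on this segment and
$\alpha\le\underline{\alpha_1}$ give
\[
g(x)-g(x-\alpha\nabla g(x))\ge\alpha G^2-\tfrac12L_g\alpha^2G^2\ge c_1\alpha G^2 .
\]
By~\eqref{eq:backtrack}, the accepted step decreases $g$ by at least
$c_1\tau_1aG^2=c_1\tau_1\underline{\alpha_1}\varepsilon_1G\ge\delta_1$.
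\end{proof}

\subsection{Second-order steps}

\begin{lemma}[Decrease of an eigenstep]\label{lem:eigen}
If $0<\varepsilon_2<\infty$, an eigenstep from $x\in\calC$ is well defined and
decreases $g$ by at least $\delta_2$.
\end{lemma}
\begin{proof}
Let $\kappa=-\inner{d}{\nabla^2g(x)[d]}>\varepsilon_2$ and
$\alpha\in(0,\underline{\alpha_2}]$. By~\eqref{eq:first}, we have
$\norm{h(x)}\le\norm{\nabla g(x)}\le\varepsilon_1\le R/2$. By
Proposition~\ref{prop:exit}(b), the segment $[x,x+\alpha d]$ lies in $\calC$.
Since $\inner{d}{\nabla g(x)}\le0$ and $M_g\alpha\le3(1-2c_2)\kappa$, Taylor's
theorem gives
\[
g(x)-g(x+\alpha d)\ge\tfrac12\kappa\alpha^2-\tfrac16M_g\alpha^3
\ge c_2\kappa\alpha^2 .
\]
By~\eqref{eq:backtrack}, the accepted step decreases $g$ by at least
$c_2\kappa(\tau_2\underline{\alpha_2})^2\ge\delta_2$.
\end{proof}

\subsection{Worst-case global complexity}

\begin{theorem}[Complexity of Algorithm~\ref{algo}]\label{thm:main}
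Assume \aref{a:licq}, \aref{a:compact}, \aref{a:start} and~\eqref{eq:B}, and let
$0<\varepsilon_1\le R/2$. Then Algorithm~\ref{algo} reaches a point
$x_{N_1}\in\calC$ with $\norm{\nabla g(x_{N_1})}\le\varepsilon_1$, where
\begin{equation}
N_1\le\frac{g(x_0)-\underline{g}}{\delta_1}
=\frac{g(x_0)-\underline{g}}{c_1\tau_1\,\underline{\alpha_1}\,\varepsilon_1^2} .
\label{eq:N1}
\end{equation}
This point is an $(\varepsilon_1,2\varepsilon_1)$-FOCP of~\eqref{eq:P}. If
$0<\varepsilon_2<\infty$, the algorithm returns a point $x_{N_2}\in\calC$ with
$\norm{\nabla g(x_{N_2})}\le\varepsilon_1$ and
$\nabla^2g(x_{N_2})\succeq-\varepsilon_2\Id$, where
\begin{equation}
N_2\le\frac{g(x_0)-\underline{g}}{\min(\delta_1,\delta_2)} .
\label{eq:N2}
\end{equation}
That point is an
$(\varepsilon_1,2\varepsilon_1,\varepsilon_2+C\varepsilon_1)$-SOCP
of~\eqref{eq:P}, with $C$ as in~\eqref{eq:C}.
\end{theorem}
\begin{proof}
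All iterates lie in $\calC$, so the decreases of $g$ sum to at most
$g(x_0)-\underline{g}$. Until the gradient norm first drops to $\varepsilon_1$ or
below, every step is a gradient step and contributes at least $\delta_1$, by
Lemma~\ref{lem:gradient}. This proves~\eqref{eq:N1}. If
$0<\varepsilon_2<\infty$, every step taken before the algorithm returns
contributes at least $\min(\delta_1,\delta_2)$, by Lemmas~\ref{lem:gradient}
and~\ref{lem:eigen}. This proves~\eqref{eq:N2}. The statements
about~\eqref{eq:P} follow from Propositions~\ref{prop:first}
and~\ref{prop:second}.
\end{proof}

It remains to check that these bounds are at least as good as the original ones.
The latter involve the minima $\underline{t_1}$ and $\underline{t_2}$ over
$\calC$ of the safe step sizes
\begin{align*}
t_1(x)&=\min\left(\frac{\sqrt{R/(2C_h)}}{\norm{\nabla g(x)}},\
\frac{\big(2\beta\sigma_m(x)^2-\sigma_1(x)C_\lambda(x)\big)R}
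{2C_h\norm{\nabla g(x)}^2},\ \frac{1}{2\beta\sigma_1(x)^2}\right),\\
t_2(x)&=\frac{-\sigma_1(x)+\sqrt{\sigma_1(x)^2+2C_hR}}{2C_h}
=\frac{R}{\sigma_1(x)+\sqrt{\sigma_1(x)^2+2C_hR}} .
\end{align*}

\begin{corollary}[Theorem~3.5 of \citealp{geb}]\label{cor:original}
Under \aref{a:licq}--\aref{a:beta}, the numbers $\underline{t_1}$ and
$\underline{t_2}$ are positive, and the conclusions of Theorem~\ref{thm:main}
hold with $\delta_1$ and $\delta_2$ replaced by
\[
\delta_1'=c_1\tau_1\min(\underline{\alpha_1},\underline{t_1})\,\varepsilon_1^2
\qquad\text{and}\qquad
\delta_2'=c_2\tau_2^2\min\left(\alpha_{02},\frac{3(1-2c_2)\varepsilon_2}{M_g},
\underline{t_2}\right)^{2}\varepsilon_2 .
\]
That is, $N_1\le(g(x_0)-\underline{g})/\delta_1'$ and
$N_2\le(g(x_0)-\underline{g})/\min(\delta_1',\delta_2')$.
\end{corollary}
\begin{proof}
Under \aref{a:beta}, the functions $1/t_1$ and $1/t_2$ are positive, finite and
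continuous on the compact set $\calC$, so $\underline{t_1},\underline{t_2}>0$.
Assumption \aref{a:beta} also implies~\eqref{eq:B}, so Theorem~\ref{thm:main}
applies. Clearly $\delta_1'\le\delta_1$. Finally,
$t_2(x)\le R/(2\sigma_1(x))$ for all $x\in\calC$, so
$\underline{t_2}\le R/(2L_h)$ and $\delta_2'\le\delta_2$.
\end{proof}

\section{Conclusion and discussion}

The condition on $\beta$ that makes approximate critical points of $g$ nearly
feasible also makes $-\nabla g$ point into $\calC$ along its boundary, with a
margin of $R$. This margin is enough to keep the algorithm moving. In
particular,~\eqref{eq:N1} is the usual bound for unconstrained gradient descent
with Armijo backtracking, with $L_g$ and $\underline{g}$ measured on $\calC$
only. In~\eqref{eq:N2}, the test for membership in $\calC$ contributes only the
term $R/(2L_h)$, which is inactive when
$6(1-2c_2)L_h\varepsilon_2\le M_gR$.

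Like the theorem it reproves, our result concerns a fixed and sufficiently large
$\beta$. We have not treated the separate question of estimating $\beta$
\citep[Section~4]{geb}. The analysis of the steps uses the form of $g$ only
through Lemma~\ref{lem:slope}. It would therefore be natural to look for the same
inequality for penalties built on cheaper multipliers.

\appendix
\section{Related work}
\label{sec:related}

\subsection*{Complexity under equality constraints}

The algorithm, the notion of criticality and the theorem are due to \citet{geb},
and theirs is the only earlier proof of the theorem that we know of. The
combination of gradient steps and eigensteps is standard in unconstrained
optimization \citep[Section~3.6]{wright}. \citet{cgr25} invoke the theorem to
analyse a progressive sampling method. \citet{cgr26} prove a local linear rate for
the algorithm near a strong second-order point, where they control the
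infeasibility through the small gradient and Corollary~2.7 of \citet{geb}.
\citet{dimou} obtain better orders in the gradient and feasibility tolerances,
namely $\varepsilon^{-3/2}$ and $\varepsilon^{-1}$, for a different method based
on cubic subproblems and an $\ell_1$ merit function. Their result does not cover
Algorithm~\ref{algo}.

\subsection*{Keeping the iterates near the constraints}

Safe step sizes for infeasible methods are usually found by bounding the
infeasibility after a step by a polynomial in the step size. This is the route of
\citet[Propositions~3.1 and~3.3]{geb}, and of the analyses of landing methods by
\citet{ablin} and \citet{vary}. Arguing at a first exit point, where the vector
field points inward, is instead classical for invariant sets of differential
equations \citep{nagumo}. Step lengths that preserve invariance under
discretization have been studied as well, for instance by \citet{horvath}. We
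claim no novelty for that device. What we add is that Lemma~\ref{lem:slope}
supplies the inward margin for Fletcher's function, and that the resulting length
$R/L_g$ suffices for the whole range $\varepsilon_1\le R/2$.

\subsection*{Fletcher's augmented Lagrangian}

The exactness of $g$ goes back to \citet{fletcher}; see also
\citet[Section~4.3]{bertsekas} and \citet{estrin}. The estimates in
Propositions~\ref{prop:first} and~\ref{prop:second} are those of
\citet[Propositions~2.2 and~2.6]{geb}, and Lemma~\ref{lem:slope} is a signed
version of their bound on the normal part of $\nabla g$. Lower bounds on the
gradient of a penalty in terms of the infeasibility also underlie the constraint
dissolving approach of \citet{xiao}. Identity~\eqref{eq:d2g} is the restriction to
tangent directions of the formula for $\nabla^2g$ given by \citet{geb} and by
\citet{cgr26}.

\end{document}
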